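\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Vp}{V^{\mathrm{perfect}}}

\title{How Much Lower Can It Get? Observational Data and the Upper Bound for Oracle Time-Varying Treatment Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequentially randomized trial places a sharp upper bound on the fraction of patients who would succeed under at least one treatment strategy \citep{shahn}. For a point exposure, it is known that confounded observational data can tighten such a bound. We determine the largest factor by which they can lower it when treatment varies over time. Suppose that a trial with finitely many treatments is supplemented by $m$ arbitrarily confounded studies of the same population, recording the same variables. Then the upper bound is divided by at most $2^m$, whatever the horizon or the number of treatments. With $K_t$ treatments at time $t$, the exact worst-case factor is the largest product of integers $k_t\in[1,K_t]$ satisfying $\sum_t(k_t-1)\le m$. It is attained by examples in which the trial bound is vacuous and the combined data point identify the oracle value. For a single observational study, we also give the new sharp upper bound as a backward recursion. Both the limit and the recursion extend to bounded continuous outcomes, simultaneously at all outcome thresholds.
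\end{abstract}

\section{Introduction}

When a sequence of treatments fails, one would like to know whether some other sequence would have worked. If most patients are `treatable' in this sense, it may pay to search for better ways of choosing among existing treatments. If most are `doomed' \citep{greenland}, new treatments are needed. \citet{shahn} derived sharp bounds on the treatable fraction from a sequentially randomized trial. The lower bound is the value of the optimal dynamic treatment regime. The upper bound comes from applying a union bound at every decision, and Shahn cautions that it can reach one as the horizon grows. Since the bounds are sharp, any improvement requires further assumptions or further data.

Records of routine care are a natural source of further data. Clinicians act on information that the trial does not record, so their choices can reveal how potential outcomes are associated. For a binary point exposure, \citet{tian} gave sharp bounds that combine an experiment with a confounded observational study. \citet{lipearl24} and \citet{shu} derived bounds for more than two treatments, and \citet{lipearl22} studied the expected improvement from one study in the binary case. With several discrete datasets, bounds can be approximated numerically \citep{zhang,zaffalon}, or computed for a point exposure from the inequalities of \citet{song}. For time-varying treatments, \citet{laurendeau} examine which regimes are identified by a trial together with an observational study. To our knowledge, earlier work gives neither the largest possible improvement from several studies nor a sharp formula for the time-varying upper bound from combined data.

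We supply the first for any number $m$ of studies and the second for one study, assuming that the studies share the trial's population and variables. For a point exposure, $m$ studies divide the upper bound by at most $m+1$. With intermediate covariates their contributions can multiply, and the factor can reach $2^m$. It can never be larger, however long the horizon. We find the exact worst-case factor for every horizon and every finite treatment menu. We also give a recursion, computed from the trial alone, that shows in advance a level below which no $m$ such studies can bring the bound.

To see the practical meaning, suppose that a trial in bipolar depression finds a remission rate of 30\% under the best regime and an upper bound of 90\% on the treatable fraction. Investigators might hope that a registry from the same population would show that little can be gained from further personalization. Whatever the registry contains, and however large it is, a treatable fraction of at least 45\% will remain compatible with the combined data.

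\section{Setting}

At times $t=0,\ldots,T-1$, a covariate $L_t$ is recorded and a treatment $A_t$ is chosen from a finite set $\cA_t$ of size $K_t$. The outcome is $Y=L_T$, and the history is $H_t=(L_0,A_0,\ldots,A_{t-1},L_t)$. Covariates take values in arbitrary standard Borel spaces. Until Section~\ref{sec:cont}, $Y\in\{0,1\}$ and 1 is success. Menus that depend on history are covered by letting each unavailable treatment lead to a dummy state with outcome 0.

A patient's response type $R$ lists the counterfactual covariates $L_t(\bar a_{t-1})$ for all $t\le T$ and all treatment sequences $\bar a_{t-1}=(a_0,\ldots,a_{t-1})$. It determines the counterfactual histories $H_t(\bar a_{t-1})$. We write $\bar a$ for a complete sequence. Every dynamic regime gives each patient some sequence, so the oracle outcome and its mean are
\[
M=\max_{\bar a}Y(\bar a),\qquad \Vp=\E(M).
\]
We study identification, and so treat all observed distributions as known.

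\paragraph{The trial}
The trial satisfies the sequential consistency, positivity, and exchangeability assumptions of \citet{shahn}. It therefore identifies the law $P_{\bar a}$ of $H_T(\bar a)$ for every $\bar a$. For a function $f$ of the next history, we denote the trial regression by
\[
\E_af(h)=\E\{f(H_{t+1})\mid H_t=h,A_t=a\}.
\]

\paragraph{The observational studies}
In each study $j=1,\ldots,m$, the response type has the same distribution as in the trial. A patient receives one sequence $\bar A^j$, which may depend on $R$ in any way. Consistency holds, and the study identifies the law $Q_j$ of $H_T(\bar A^j)$. The studies might be care systems with different prescribing habits, or the arms defined by an instrument with $m$ levels.

\paragraph{Compatible laws}
Call $\omega=(R,\bar A^1,\ldots,\bar A^m)$ a \emph{profile}. Placing the $\bar A^j$ on one probability space loses no generality, since they can be drawn independently given $R$. Let $\Pi$ be the set of laws $\pi$ of the profile under which
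\begin{equation}\label{eq:compat}
H_T(\bar a)\sim P_{\bar a}\quad\text{for all }\bar a,
\qquad
H_T(\bar A^j)\sim Q_j\quad\text{for all }j.
\end{equation}
This set contains the true law. Each member reproduces all the data if $\omega$ is treated as an unmeasured baseline variable and the trial is randomized externally. As in Shahn's FFRCISTG model, no restriction is imposed across incompatible treatment branches.

\section{Bounds for binary outcomes}

The sharp upper bound of \citet{shahn} from the trial alone is $V^+=\E\{v_0^+(H_0)\}$, where
\begin{equation}\label{eq:v}
v_T^+=Y,\qquad v_t^+=\min\Big\{1,\ \sum_{a\in\cA_t}\E_av_{t+1}^+\Big\}.
\end{equation}
The sharp upper bound from all the data is $U=\sup_{\pi\in\Pi}\pi(M=1)$. To compare the two, set $C_0=1$ and
\begin{equation}\label{eq:C}
C_t=\max\Big\{\prod_{s<t}k_s:\ k_s\in\{1,\ldots,K_s\},\ \sum_{s<t}(k_s-1)\le m\Big\},
\qquad C=C_T.
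\end{equation}
Since $k\le2^{k-1}$, we have $C_0\le\cdots\le C_T\le2^m$. Now define $W=\E\{w_0(H_0)\}$, where
\begin{equation}\label{eq:w}
w_T=\frac{Y}{C},\qquad w_t=\min\Big\{\frac1{C_t},\ \sum_{a\in\cA_t}\E_aw_{t+1}\Big\}.
\end{equation}
The observational studies enter $W$ only through their number.

\begin{theorem}[Limit on improvement]\label{thm:limit}
For every trial and every $m$ observational studies satisfying the assumptions of Section 2, some $\pi\in\Pi$ has $\Vp\ge W$. Moreover,
\[
\frac{V^+}{2^m}\le\frac{V^+}{C}\le W\le U\le V^+.
\]
\end{theorem}

\begin{theorem}[The limit is attained]\label{thm:attain}
Fix $m$, $T$, $K_0,\ldots,K_{T-1}$, and $v\in(0,1]$. There are a trial and $m$ observational studies, with binary covariates, such that $V^+=v$ and $\Vp=v/C$ under every $\pi\in\Pi$. The ratio $V^+/U$ also comes arbitrarily close to $C$ in examples where every history has positive probability in the trial and in each study.
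\end{theorem}

The largest possible value of $V^+/U$ is therefore exactly $C$. Some special cases follow, with $K_t\ge2$ throughout.
\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Largest value of $V^+/U$\\
\midrule
One study, any horizon and menus & $2$\\
One decision & $\min(m+1,K_0)$\\
Binary treatments & $2^{\min(m,T)}$\\
$m\le T$, any menus & $2^m$\\
$T$ divides $m$ and every $K_t\ge1+m/T$ & $(1+m/T)^T$\\
\bottomrule
\end{tabular}
\end{center}

Proofs are in the Appendix. The idea for Theorem~\ref{thm:limit} is to choose a compatible law with as many treatable patients as possible. Take a treatable patient and a doomed patient who share a counterfactual history, and regard the treatment branches leaving that history as vertices of a graph. Each study adds one edge, joining the branches to which it sends the two patients. The patients can exchange any connected component without changing any observed distribution. All the successes of the first patient must then lie in one component, since otherwise an exchange would make both patients treatable. A component has at most $m+1$ vertices, and a tree with at most $m$ side branches along each path has at most $2^m$ leaves. The proof applies this reasoning to the first histories at which no doomed patient remains.

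For long horizons, $W$ can say much more than the ratio $C$ does.

\begin{corollary}\label{cor}
If $\Pr(Y=1\mid H_{T-1},A_{T-1})\ge p$ almost surely in the trial, then
\[
U\ge W\ge\min\{1,\ pK_0\cdots K_{T-1}/C\}.
\]
\end{corollary}

Indeed, $C_{t+1}\le K_tC_t$, so backward induction gives $w_t\ge\min\{1/C_t,\,pK_t\cdots K_{T-1}/C\}$ for $t<T$. With ten binary decisions and $p=0.1$, no six observational studies can exclude the possibility that every patient is treatable.

We next compute $U$ when there is one study, with treatments $\bar A$ and law $Q$. For a history $h$ with treatments $\bar a_{t-1}$, let
\[
r_t(h)=\Pr\{\bar A_{t-1}=\bar a_{t-1}\mid H_t(\bar a_{t-1})=h\},\qquad r_0=1.
\]
This function is identified. On histories with these treatments, it is the density of the observational law of $H_t$ with respect to the law of $H_t(\bar a_{t-1})$. Start from
\[
\alpha_T=Y+(1-Y)r_T,\qquad\beta_T=Y,\qquad\gamma_T=Yr_T,
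\]
and for $t=T-1,\ldots,0$ put
\begin{align}
\alpha_t&=\min\Big\{1,\ \sum_a\E_a\alpha_{t+1}\Big\},\label{eq:alpha}\\
\gamma_t&=\min\Big\{r_t,\ \sum_a\E_a\beta_{t+1},\ \min_a\Big(\E_a\gamma_{t+1}+\sum_{b\ne a}\E_b\alpha_{t+1}\Big)\Big\},\label{eq:gamma}\\
\beta_t&=\min\Big\{\sum_a\E_a\beta_{t+1},\ 1-r_t+\gamma_t\Big\}.\label{eq:beta}
\end{align}
Let $S$ be the event that some continuation of the current history succeeds, and let $N$ be the event that routine care leads the patient to that history. Then $\alpha_t$, $\beta_t$, and $\gamma_t$ bound the conditional probabilities of $S\cup N$, $S$, and $S\cap N$, respectively.

\begin{theorem}[Sharp upper bound with one study]\label{thm:one}
If $m=1$, then $U=\Gamma$, where $\Gamma=\E\{\gamma_0(H_0)\}$. Some $\pi\in\Pi$ attains this value.
\end{theorem}

For one decision and no baseline covariate, write $p_a=\E\{Y(a)\}$. The theorem gives
\[
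U=\min\Big\{1,\ \sum_ap_a,\ \min_a\Big[Q(A=a,Y=1)+\sum_{b\ne a}\{p_b+Q(A=b,Y=0)\}\Big]\Big\}.
\]
This agrees with the bound of \citet{shu} applied to the event that every treatment fails. For two treatments, $U-p_0$ is the upper bound of \citet{tian} on the probability of necessity and sufficiency.

\subsection*{A numerical illustration}

The construction of Theorem~\ref{thm:attain} with two binary decisions, two studies, and $v=1$ has three kinds of patient. Here $L_1$ indicates early response. The last two columns give the sequence received in each study.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Proportion & $L_1(0)$ & $L_1(1)$ & $Y$ under every sequence & Study 1 & Study 2\\
\midrule
$2/8$ & 1 & 1 & 1 & $(0,0)$ & $(0,0)$\\
$3/8$ & 1 & 0 & 0 & $(1,0)$ & $(0,1)$\\
$3/8$ & 0 & 1 & 0 & $(1,0)$ & $(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
In the trial, $5/8$ of patients respond to either initial treatment. Responders succeed with probability $2/5$ under either second treatment, and nonresponders fail. Every regime has value $1/4$, and the trial bounds on $\Vp$ are $[1/4,1]$.

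With Study 1 alone, $(\E_a\alpha_1,\E_a\beta_1,\E_a\gamma_1)$ equals $(4,4,2)/8$ for $a=0$ and $(8,4,2)/8$ for $a=1$. Hence $U=\min(8,8,10,6)/8=3/4$. With Study 2 alone, the triples are $(5,2,2)/8$ and $(5,4,2)/8$, so $U=\min(8,6,7,7)/8=3/4$ again.

Together, the studies identify $\Vp=1/4$. Each gives $(0,0)$ to exactly those patients who would succeed under it. Among the others, Study 1 accounts for all nonresponse to treatment 1 and for all failures of responders under $(1,0)$. Study 2 accounts for all failures of responders under $(0,1)$ and $(1,1)$. Patients who succeed under $(0,0)$ must therefore succeed under every sequence, which leaves no successes for anyone else. Notice that adding the second study divides the bound by three. The factor $2^m$ limits the total improvement, and does not apply one study at a time.

\section{Bounds for bounded continuous outcomes}\label{sec:cont}

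Now let $Y$ have any distribution on $[0,1]$. For $x\in[0,1)$, define $V_x^+$, $W_x$, and $\Gamma_x$ by using $\mathbb I(Y>x)$ in place of $Y$ in the terminal values of the recursions. Building on \citet{lai}, \citet{shahn} observed that one counterfactual law attains $\Pr(M>x)=V_x^+$ at all thresholds when only the trial is available. Our results also hold at all thresholds under a single law.

\begin{theorem}[Bounds on the oracle distribution]\label{thm:cont}
Suppose that the assumptions of Section 2 hold with $Y\in[0,1]$.
\begin{enumerate}
\item[(a)] For any $m$, there is one $\pi\in\Pi$ such that $\pi(M>x)\ge W_x\ge V_x^+/C$ for all $x\in[0,1)$.
\item[(b)] For $m=1$, every $\pi\in\Pi$ satisfies $\pi(M>x)\le\Gamma_x$ for all $x\in[0,1)$, and one $\pi\in\Pi$ attains equality for all such $x$.
\end{enumerate}
\end{theorem}

Integrating part (a) gives
\[
\sup_{\pi\in\Pi}\E_\pi(M)\ge\int_0^1W_x\,dx\ge\frac1C\int_0^1V_x^+\,dx.
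\]
The constant is best possible over outcomes in $[0,1]$, by Theorem~\ref{thm:attain}. With one study, $1-\Gamma_x$ is an attainable lower bound on the whole distribution function of $M$, and $\int_0^1\Gamma_x\,dx$ is the sharp upper bound on $\Vp$.

\subsection*{A numerical illustration}

Suppose that there are ten binary decisions and that, in the trial, $Y$ is uniform on $[0,1]$ given any history and final treatment. Every regime has mean $1/2$. The trial gives $V_x^+=\min\{1,1024(1-x)\}$, and so bounds $\Vp$ above by $1-1/2048$. For three studies, $W_x=\min\{1,128(1-x)\}$. Whatever those studies show, an oracle mean of at least $1-1/256$ remains compatible with the data.

\section{Discussion}

Showing that the oracle value is small requires evidence that the successes of different strategies occur in the same patients. An observational study can supply only a limited amount of such evidence, even with an unlimited sample. By comparison, one new baseline covariate in the trial can divide the upper bound by $\prod_tK_t$. This happens when a fraction $1/\prod_tK_t$ of patients succeed under every sequence, the rest fail under every sequence, and only the new covariate carries information about who is who. Obtaining that factor from observational studies of the original variables takes at least $\sum_t(K_t-1)$ studies.

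No comparable limit holds for the lower bound. Take a counterfactual law attaining $V^+$, and suppose that clinicians always choose a best sequence. A single study then has success rate $V^+$ and raises the lower bound all the way to the upper one.

Our results concern studies that observe one course of treatment per patient and record no new variables. Repeated episodes, restrictions on confounding, or cross-world assumptions may permit larger improvements. The examples attaining $C$ involve very strong confounding, and we do not suggest that they are typical. For two or more studies, $U$ solves a linear program when the variables have finite support, but we have not given a formula like that of Theorem~\ref{thm:one}. We have also not addressed sampling error, for which the minima in the recursions raise the difficulties noted by \citet{shahn}.

\section*{Appendix}

Theorems~\ref{thm:limit} and~\ref{thm:one} follow from Theorem~\ref{thm:cont} with binary $Y$ and $x=1/2$, together with Shahn's bound $U\le V^+$. Appendices A and C prove the two parts of Theorem~\ref{thm:cont} when all variables have finite support, and Appendix D removes that restriction. Appendix B proves Theorem~\ref{thm:attain}.

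In the finite case we use the following notation. The time index of a history $h$ is $|h|$, and $h$ is \emph{complete} if $|h|=T$. Its \emph{children} are the histories $(h,a,l)$. A history counts as a prefix and an extension of itself. A profile \emph{contains} $h$ if $H_{t}(\bar a_{t-1})=h$, where $t=|h|$ and $\bar a_{t-1}$ are the treatments in $h$. The probability $P(h)$ of this event is the same under all $\pi\in\Pi$, and $\sum_lP(h,a,l)=P(h)$ for every $a$. For any of the recursively defined functions $f_t$, write
\[
\hat f(h)=P(h)f_{|h|}(h),\qquad
\hat f(h,a)=\sum_l\hat f(h,a,l)=P(h)\,\E_af_{|h|+1}(h),
\]
with both equal to zero if $P(h)=0$.

\subsection*{Appendix A: Proof of the limit on improvement}

Since $C_t\le C$, backward induction gives $w_t\ge v_t^+/C$, and hence $W_x\ge V_x^+/C$. It remains to construct the law in Theorem~\ref{thm:cont}(a). Step 1 is a component exchange of the kind used in Kempe chain arguments for graph coloring. Step 4 is a form of Kraft's inequality for prefix codes.

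\paragraph{Step 1: An exchange that preserves the data.}
Suppose that profiles $\omega$ and $\omega'$ both contain a history $h$ with $|h|=s<T$ and treatments $\bar a_{s-1}$. The \emph{branches along $h$} are the sequences $(\bar a_{t-1},b)$ with $t<s$ and $b\ne a_t$, together with all sequences $(\bar a_{s-1},b)$, $b\in\cA_s$. A treatment sequence, history, or counterfactual covariate \emph{lies in} a branch if its treatments begin with that branch. Every complete sequence lies in exactly one branch. So does every counterfactual covariate other than those appearing in $h$, and on those the two profiles agree.

Form a graph on the branches with $m$ edges, allowing loops and repeated edges. Edge $j$ joins the branch in which $\bar A^j(\omega)$ lies to the branch in which $\bar A^j(\omega')$ lies. Choose a connected component. Exchange between the two profiles all covariates lying in its branches, and exchange $\bar A^j$ for each of its edges $j$. Call the resulting profiles $\tilde\omega$ and $\tilde\omega'$.

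For every $\bar a$, the two values of $H_T(\bar a)$ are either exchanged or unchanged. The same holds for $H_T(\bar A^j)$, because the two ends of edge $j$ are both inside the component or both outside it. Thus, if $\pi\in\Pi$ gives both original profiles mass greater than $\eta>0$, then
\begin{equation}\label{eq:swap}
\pi'=\pi+\eta(\delta_{\tilde\omega}+\delta_{\tilde\omega'}-\delta_\omega-\delta_{\omega'})\in\Pi.
\end{equation}
Both new profiles have positive mass under $\pi'$, and
\begin{equation}\label{eq:max}
\max\{M(\tilde\omega),M(\tilde\omega')\}=\max\{M(\omega),M(\omega')\}.
\end{equation}

\paragraph{Step 2: An extremal law and its frontier.}
Let $y_1>\cdots>y_n$ be the outcome values. Put $\Pi_0=\Pi$, and let $\Pi_i$ be the set of maximizers of $\pi(M\ge y_i)$ over $\Pi_{i-1}$. These sets are nested, nonempty, compact, and convex. We show that every member of $\Pi_n$ has the required property.

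Fix $x$. If no outcome exceeds $x$, then $W_x=0$. Otherwise choose $i$ such that $\{Y>x\}=\{Y\ge y_i\}$. The value of $\pi(M>x)$ is constant on $\Pi_i\supseteq\Pi_n$, so it suffices to bound it for one $\pi\in\Pi_i$. Choose $\pi\in\Pi_i$ whose support contains the support of every member of $\Pi_i$. A finite average of members has this property.

Call a profile \emph{low} if $M\le x$. Call a history \emph{shared} if some low profile in the support of $\pi$ contains it. Prefixes of shared histories are shared. The \emph{frontier} $F$ is the set of histories that are not shared but whose proper prefixes all are. Low profiles in the support contain no frontier history.

We claim that, for $h$ shared or in $F$,
\[
\hat w(h)\le\sum_{f\in F:\ f\text{ extends }h}\frac{P(f)}{C_{|f|}}.
\]
For $h\in F$, this follows from $w_t\le1/C_t$. A complete shared history has outcome at most $x$, so $\hat w(h)=0$. For any other shared history, every child is shared or in $F$, and the claim follows by backward induction from $\hat w(h)\le\sum_{a,l}\hat w(h,a,l)$. Each baseline history is shared or in $F$. Summing over them gives
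\begin{equation}\label{eq:cut}
W_x\le\sum_{f\in F}\frac{P(f)}{C_{|f|}}
=\E_\pi\sum_{f\in F(\omega)}\frac1{C_{|f|}},
\end{equation}
where $F(\omega)$ is the set of frontier histories contained in $\omega$.

\paragraph{Step 3: Few branches meet the frontier.}
Let $\omega$ be in the support of $\pi$, let $f\in F(\omega)$ with $|f|\ge1$, and let $h$ be the parent of $f$. We claim that the members of $F(\omega)$ lie in at most $m+1$ of the branches along $h$.

Since $h$ is shared, it is contained in a low profile $\omega'$ in the support. The profile $\omega$ is not low. Form the graph of Step 1. A component has at most $m+1$ vertices, so if the claim fails, two members of $F(\omega)$ lie in different components. Exchange one of these components. Then each of $\tilde\omega$ and $\tilde\omega'$ contains a frontier history.

Consider the law $\pi'$ in \eqref{eq:swap}. For $k\le i$ we have $M(\omega')<y_k$, so \eqref{eq:max} gives $\pi'(M\ge y_k)\ge\pi(M\ge y_k)$. Taking $k=1,\ldots,i$ in turn shows that $\pi'\in\Pi_k$ and that each of these inequalities is an equality. Equality at $k=i$ means that exactly one of the two new profiles is low. Since $\pi'\in\Pi_i$, that profile is in the support of $\pi$. It contains a frontier history, which is a contradiction.

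\paragraph{Step 4: Counting frontier histories.}
We show that every $\omega$ in the support satisfies
\begin{equation}\label{eq:kraft}
\sum_{f\in F(\omega)}\frac1{C_{|f|}}\le1.
\end{equation}
This is immediate if $F(\omega)$ is empty. If $F(\omega)$ contains the baseline history, it contains nothing else, and $C_0=1$.

Otherwise, consider the treatment sequences of the members of $F(\omega)$. None is a prefix of another, since $\omega$ contains one history for each sequence and no frontier history properly extends another. They are therefore the leaves of the tree formed by their prefixes. Fix $f\in F(\omega)$ with $|f|=s+1$, and let $k_0,\ldots,k_s$ be the numbers of children at the successive nodes on the path to its leaf. The number of branches counted in Step 3 is $\sum_{t<s}(k_t-1)+k_s$. Hence $\sum_{t\le s}(k_t-1)\le m$, and $\prod_{t\le s}k_t\le C_{|f|}$ by \eqref{eq:C}. A walk from the root that chooses uniformly among children thus ends at this leaf with probability at least $1/C_{|f|}$. Summing over leaves proves \eqref{eq:kraft}.

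The sum in \eqref{eq:kraft} is zero for low profiles in the support. Substituting into \eqref{eq:cut} gives $W_x\le\pi(M>x)$. \qed

\subsection*{Appendix B: Proof that the limit is attained}

\paragraph{The construction.}
Choose $k_0,\ldots,k_{T-1}$ attaining $C$ in \eqref{eq:C}. Put $d=\sum_t(k_t-1)\le m$ and $\varepsilon=v/C$. Label treatments starting from zero, and call a sequence \emph{active} if $a_t\in\{0,\ldots,k_t-1\}$ at each of its times. Let $L_0=1$ for everyone. There are two groups of patients.

The treatable group has mass $\varepsilon$. For its members and $1\le t\le T$, $L_t(\bar a_{t-1})$ is 1 if $\bar a_{t-1}$ is active and 0 otherwise.

The remaining mass is divided equally among doomed types, one for each active sequence $z=(z_0,\ldots,z_{T-2})$. (There is one doomed type if $T=1$.) For type $z$ and $1\le t<T$, $L_t(\bar a_{t-1})$ is 1 if $\bar a_{t-1}=\bar z_{t-1}$ and 0 otherwise. All its outcomes are 0.

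There is one study for each pair $(t,b)$ with $1\le b\le k_t-1$. In this study, treatable patients receive $\bar0=(0,\ldots,0)$, and type $z$ receives
\[
(z_0,\ldots,z_{t-1},b,0,\ldots,0).
\]
This uses $d$ studies. Any remaining studies give everyone $\bar0$. The trial randomizes uniformly.

\paragraph{The trial bound.}
Let $n_t=\prod_{s<t}k_s$. Consider a history $h$ at time $t$ whose treatments are active and whose covariates all equal 1. Then $P(h)=\varepsilon$ if $t=T$, and
\[
P(h)=\varepsilon+(1-\varepsilon)/n_t\ge1/n_t\qquad\text{if }t<T.
\]
No other history can lead to success. Recursion \eqref{eq:v} reads
\begin{equation}\label{eq:mass}
\hat v^+(h)=\min\Big\{P(h),\ \sum_{a,l}\hat v^+(h,a,l)\Big\}.
\end{equation}
Since $v/n_t\le P(h)$, backward induction gives $\hat v^+(h)=v/n_t$ for all the histories just described. Thus $V^+=v$.

\paragraph{Point identification.}
Call an active sequence $\bar a_t$ an \emph{exit} for a patient if $L_t(\bar a_{t-1})=1$ and $L_{t+1}(\bar a_t)=0$. Let $X$ be the number of exits having a nonzero entry. In the construction, treatable patients have no exits. Each doomed type has $\sum_{t<T-1}(k_t-1)+k_{T-1}=d+1$ exits, exactly one of which is all zero. The probability that a given sequence is an exit is determined by the trial. Consequently,
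\begin{equation}\label{eq:exits}
\E_\pi(X)=d(1-\varepsilon)\qquad\text{for every }\pi\in\Pi.
\end{equation}

Fix $\pi\in\Pi$. All statements below hold almost surely. The event $G=\{Y(\bar0)=1\}$ has probability $\varepsilon$. In study $(t,b)$, the event of receiving $\bar0$ and succeeding is contained in $G$ and also has probability $\varepsilon$, so it equals $G$. Every other history observed in that study has $L_t=1$ and $L_T=0$. It therefore displays an exit whose last nonzero entry is $b$, in position $t$. These exits differ between the $d$ studies, so $X\ge d$ outside $G$. By \eqref{eq:exits}, $X=0$ on $G$.

Under $P_{\bar0}$, success implies that all earlier covariates equal 1. Thus patients in $G$ have no all-zero exit either. Having no exits, they succeed under every active sequence. Each active sequence has success probability $\varepsilon=\pi(G)$, so nobody outside $G$ succeeds under one. Other sequences have success probability zero. Hence $\pi(M=1)=\varepsilon=v/C$.

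\paragraph{Positive probabilities.}
Mix the constructed law, with weight $1-\eta$, with the uniform law on all profiles having $L_0=1$ and binary later covariates. Every history from this baseline now has positive probability in every data source. Denote the resulting bounds by $V_\eta^+$ and $U_\eta$. By \eqref{eq:mass}, $V_\eta^+\to v$ as $\eta\to0$. Laws attaining $U_\eta$ lie in a compact simplex, and all their limit points satisfy the original constraints \eqref{eq:compat}. Hence $\limsup_{\eta\to0}U_\eta\le v/C$. Together with Theorem~\ref{thm:limit}, this gives $V_\eta^+/U_\eta\to C$. \qed

\subsection*{Appendix C: Proof of the sharp bound with one study}

\paragraph{Step 1: Validity.}
This step does not require finite support. Fix $\pi\in\Pi$, a threshold $x$, and a sequence $\bar a_{t-1}$. Let $S$ be the event that some continuation has outcome above $x$, and let $N=\{\bar A_{t-1}=\bar a_{t-1}\}$. We claim that, given $H_t(\bar a_{t-1})$, the probabilities of $S\cup N$, $S$, and $S\cap N$ are at most $\alpha_t$, $\beta_t$, and $\gamma_t$.

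Equality holds at $t=T$. For $t<T$, let $S_a$ and $N_a$ be the corresponding events for $(\bar a_{t-1},a)$. Then $S=\bigcup_aS_a$ and $N=\bigcup_aN_a$, and $N$ has conditional probability $r_t$. In addition,
\[
S\cap N\subseteq(S_a\cap N_a)\cup\bigcup_{b\ne a}(S_b\cup N_b)\quad\text{for every }a,
\qquad S\subseteq N^c\cup(S\cap N).
\]
The union bound, iterated expectations, and the induction hypothesis now give each term of \eqref{eq:alpha}--\eqref{eq:beta}. At $t=0$ the event $N$ is certain, so $\pi(M>x)\le\Gamma_x$.

\paragraph{Step 2: A flow problem.}
Assume finite support. Let $Q(h)\le P(h)$ be the probability that the observational history has prefix $h$. A \emph{route} is a pair $(\ell,\ell')$ of complete histories that are equal or first differ at a treatment. It describes a patient who experiences $\ell$ in the study and would experience $\ell'$ under the treatments in $\ell'$. We place nonnegative masses on routes, subject to two constraints:
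\begin{enumerate}
\item[(i)] routes with first member $\ell$ have total mass at most $Q(\ell)$;
\item[(ii)] routes for which $h$ is a prefix of $\ell'$ but not of $\ell$ have total mass at most $P(h)-Q(h)$.
\end{enumerate}

These assignments are flows in an acyclic network with two vertices, $h^\uparrow$ and $h^\downarrow$, for each history. An arc of capacity $Q(\ell)$ joins the source to $\ell^\uparrow$ for each complete $\ell$. For each child $c$ of $h$, there are arcs $c^\uparrow\to h^\uparrow$ and $h^\downarrow\to c^\downarrow$. For children $c,e$ of the same history under different treatments, there is an arc $c^\uparrow\to e^\downarrow$. Vertex $h^\downarrow$ has capacity $P(h)-Q(h)$. At threshold $x$, call a complete history \emph{successful} if its outcome exceeds $x$, and join both of its vertices to the sink. All other capacities are infinite. Paths from source to sink correspond exactly to routes with $\ell'$ successful.

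\paragraph{Step 3: Every cut has capacity at least $\Gamma_x$.}
A cut of finite capacity consists of a set $D$ of complete histories, each costing $Q(\ell)$, and a set $Z$ of histories, each costing $P(h)-Q(h)$. For every route with $\ell'$ successful, either $\ell\in D$, or $Z$ contains a prefix of $\ell'$ that is not a prefix of $\ell$. In particular, every successful history belongs to $D$.

Call $h$ \emph{covered} if all its complete extensions belong to $D$. Call $h$ \emph{blocked} if the path from $h$ to each successful extension meets $Z$, endpoints included. If a child of $h$ under treatment $a$ is not covered, then every child under a treatment $b\ne a$ must be blocked.

Let $\kappa(h)$ be the total cost of the members of $D$ and $Z$ extending $h$. Let $\kappa'(h)\le\kappa(h)$ be the same total without the cost of $h$ as a member of $Z$. We prove by backward induction that
\begin{enumerate}
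\item[(1)] $\kappa'(h)\ge\hat\gamma(h)$ for every $h$;
\item[(2)] $\kappa(h)\ge\hat\beta(h)$ if $h$ is blocked;
\item[(3)] $\kappa(h)\ge\hat\alpha(h)$ if $h$ is blocked and covered.
\end{enumerate}
For a successful complete history, $\kappa'(h)=Q(h)$, and $\kappa(h)=P(h)$ if it is blocked. For an unsuccessful complete history, $\hat\beta=\hat\gamma=0$ and $\hat\alpha=Q(h)$. The three claims follow in both cases. Now let $|h|<T$.

For (1), if $h$ is covered, then $\kappa'(h)\ge Q(h)$. If uncovered children occur under two different treatments, then all children are blocked, so $\kappa'(h)\ge\sum_a\hat\beta(h,a)$. If they occur under only one treatment $a$, then the children under other treatments are blocked and covered, so $\kappa'(h)\ge\hat\gamma(h,a)+\sum_{b\ne a}\hat\alpha(h,b)$. Each of these bounds is at least $\hat\gamma(h)$ by \eqref{eq:gamma}.

For (2), if $h\in Z$, then $\kappa(h)\ge P(h)-Q(h)+\hat\gamma(h)$ by (1). Otherwise all children are blocked, and $\kappa(h)\ge\sum_a\hat\beta(h,a)$. Apply \eqref{eq:beta}.

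For (3), if $h\in Z$, then $\kappa(h)\ge P(h)-Q(h)+Q(h)=P(h)$. Otherwise all children are blocked and covered, and $\kappa(h)\ge\sum_a\hat\alpha(h,a)$. Apply \eqref{eq:alpha}.

Summing (1) over baseline histories shows that the cut has capacity at least $\Gamma_x$. The maximum flow in a finite network equals the minimum capacity of a cut \citep{ford}, with vertex capacities handled by splitting vertices. Hence there is a flow of value at least $\Gamma_x$.

\paragraph{Step 4: One flow for all thresholds.}
Join the complete histories to the sink in decreasing order of outcome. After each outcome value is added, extend the current flow to a maximum flow along shortest augmenting paths, which takes finitely many steps \citep{edmonds}. An augmenting path never reduces the flow on an arc into the sink. The final flow therefore sends at least $\Gamma_x$ to outcomes above $x$, for every $x$. Its total value is one, since the routes $(\ell,\ell)$ alone can carry that amount once all histories are joined to the sink. Decomposing the flow into paths gives a random route $(\ell,\ell')$ that satisfies (ii), has $\ell\sim Q$, and has the outcome of $\ell'$ above $x$ with probability at least $\Gamma_x$.

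\paragraph{Step 5: Completing the response types.}
Let $\bar A$ be the treatments in $\ell$, and prescribe the counterfactual covariates along $\ell$ and $\ell'$. The prescriptions do not conflict, because the two histories are equal or first differ at a treatment. Let $\nu(h)$ be the probability that $h$ is a prefix of at least one of them. By (ii), $\nu(h)\le P(h)$, with equality at baseline.

Fill in the other covariates forward in time. Suppose that each history $h$ at time $t$ is already contained with probability $P(h)$. Among patients containing $h$, those whose next covariate under $a$ is not prescribed have mass
\[
P(h)-\sum_l\nu(h,a,l)=\sum_l\{P(h,a,l)-\nu(h,a,l)\}.
\]
If this mass is positive, give them the value $l$ with probability proportional to $P(h,a,l)-\nu(h,a,l)$. Each child $(h,a,l)$ is then contained with probability $P(h,a,l)$. The resulting law $\pi$ satisfies \eqref{eq:compat}, and $M$ is at least the outcome of $\ell'$. Thus $\pi(M>x)\ge\Gamma_x$ for all $x$, and Step 1 gives equality. \qed

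\subsection*{Appendix D: General covariates and outcomes}

Identify each covariate space with a Borel subset of $[0,1]$. Let $\rho_n$ round every covariate and the outcome up to a multiple of $2^{-n}$, leaving treatments unchanged. The images of $P_{\bar a}$ and $Q_j$ under $\rho_n$ define a problem with finite support. It has a compatible law, namely the image of any member of $\Pi$. Mark its recursions with a superscript $n$. Appendix A gives a law $\pi_n$ for this problem with $\pi_n(M>x)\ge W_x^n$ for all $x$.

Fix a dyadic $x$, and take $n$ large enough that $2^nx$ is an integer. Rounding then leaves $\mathbb I(Y>x)$ unchanged. The right side of the recursion in \eqref{eq:w} is concave and nondecreasing in the regressions $\E_aw_{t+1}$. Iterated expectations and Jensen's inequality give, by backward induction,
\[
w_t^n\{\rho_nH_t(\bar a_{t-1})\}\ge\E\big[w_t\{H_t(\bar a_{t-1})\}\mid\rho_nH_t(\bar a_{t-1})\big].
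\]
Hence $W_x^n\ge W_x$.

Profiles lie in a product of finitely many copies of $[0,1]$ and a finite set. This space is compact, so a subsequence of the $\pi_n$ converges weakly to a law $\pi$. The maps $H_T(\bar a)$, $H_T(\bar A^j)$, and $M$ are continuous on it, and the rounded data laws converge weakly to the original ones. Thus $\pi$ satisfies \eqref{eq:compat}. Since $\{M\ge x\}$ is closed, the portmanteau theorem gives $\pi(M\ge x)\ge W_x$ for every dyadic $x<1$. For arbitrary $x\in[0,1)$, let dyadic numbers $x'>x$ decrease to $x$. Then
\[
\pi(M>x)\ge\pi(M\ge x')\ge W_{x'}\longrightarrow W_x,
\]
by bounded convergence at each step of the recursion. The inequality $W_x\ge V_x^+/C$ was proved without using finite support. This proves Theorem~\ref{thm:cont}(a).

For part (b), take $\pi_n$ from Appendix C instead. By the definition of $r_t$, the function $r_t^n$ is its conditional mean given the rounded history. After substituting \eqref{eq:gamma} into \eqref{eq:beta}, the right sides of \eqref{eq:alpha}--\eqref{eq:beta} are jointly concave in $r_t$ and the regressions, and nondecreasing in the regressions. The same induction gives $\Gamma_x^n\ge\Gamma_x$ for dyadic $x$ and large $n$. The same limit then gives one $\pi\in\Pi$ with $\pi(M>x)\ge\Gamma_x$ for all $x\in[0,1)$. Step 1 of Appendix C supplies the reverse inequality. \qed

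\end{document}
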